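\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\tour}{tour}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{TSP with Predictions: Paying Less than Twice the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Eliáš, Grandoni, Polak and Vercesi showed how to turn a heatmap for metric TSP into a tour of weight at most $\OPT+2\eta$, where $\eta$ is the weighted L1 error of the heatmap. Li then replaced $\eta$ by the squared error and proved that the constant $2$ cannot be lowered unless P$=$NP. We show that the approximation ratio $1+2\rho$, where $\rho=\eta/\OPT$, is nevertheless not optimal for any $\rho>0$. A deterministic polynomial-time algorithm achieves $1+2\rho/(1+c\rho)$ for a small absolute constant $c>0$. For false positives we obtain much larger gains. In particular, the bound drops to $\OPT+\eta$ when the heatmap misses no edge of the optimal tour, and this degrades continuously as edges are missed. We also strengthen Li's bound for all heatmaps, by charging each mispredicted edge only the bottleneck distance between its endpoints.
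\end{abstract}

\section{Introduction}

In the metric Traveling Salesperson Problem (TSP) we have to find a shortest round trip through $n$ cities whose distances satisfy the triangle inequality. We consider the setting of Eliáš, Grandoni, Polak and Vercesi~\cite{EGPV}, in which the algorithm also gets a \emph{heatmap}: a score in $[0,1]$ for every edge, meant to indicate whether an optimal tour uses it. Their main theorem gives a tour of expected weight at most $\OPT+2\eta$, where $\eta$ is the weighted L1 error of the scores.

Our main result is an algorithm that loses strictly less than $2\eta$ at every positive error, by a factor that depends only on $\eta/\OPT$. We also reduce the price of false positives, and we reduce the weight with which each error is counted. Two lines of work give the context.

\paragraph{Algorithms with predictions.}
The aim in this area~\cite{MV} is to determine how the achievable performance depends on the prediction error. For TSP, Li~\cite{Li} proved that, for any constant $\alpha<2$, a deterministic polynomial-time algorithm with guarantee $\OPT+\alpha\eta$ would imply P$=$NP. This settles the best bound that is proportional to $\eta$. It leaves open whether the true dependence is linear, and whether a wrongly predicted edge is as harmful as a missed one.

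\paragraph{Neural combinatorial optimization.}
Many learned TSP solvers output a heatmap and leave the construction of the tour to a decoder, see e.g.~\cite{JLB,SY}. A guarantee for the decoder tells the learner which mistakes are expensive. Under our guarantees it is cheaper to offer too many edges than too few, and a long spurious edge is charged only for the largest gap that separates its endpoints.

\subsection{Our results}

\paragraph{Definition of the problem.}
The input is a complete graph $G=(V,E)$ on $n\ge3$ vertices, nonnegative rational weights $w$ that satisfy the triangle inequality and are not all zero, and a rational heatmap $p\in[0,1]^E$. A \emph{tour} is a Hamiltonian cycle. With respect to a tour $X^*$, the weights of the false positives and false negatives are
\[
\eta^+=\sum_{e\notin X^*}p_e\,w(e),\qquad \eta^-=\sum_{e\in X^*}(1-p_e)\,w(e),
\]
and $\eta=\eta^++\eta^-$ is the error used in~\cite{EGPV}. The previous guarantees, valid for every tour $X^*$, are $w(X^*)+2\eta$~\cite{EGPV} and
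\begin{equation}\label{eq:li}
w(X^*)+2\sum_{e\in E}w(e)\bigl(p_e-\chi^{X^*}(e)\bigr)^2
\end{equation}
due to Li~\cite{Li}. They coincide for heatmaps with values in $\{0,1\}$.

\begin{theorem}\label{thm:main}
Let $c=10^{-9}$. There is a deterministic polynomial-time algorithm that, given $G$, $w$ and $p$, finds a tour $X$ such that every tour $X^*$ satisfies
\[
w(X)\le w(X^*)+\frac{2\eta}{1+c\,\eta/w(X^*)}.
\]
\end{theorem}

The approximation ratio is thus a strictly concave function of $\rho=\eta/\OPT$. Its slope at $0$ is $2$, and by Li's lower bound no concave ratio that equals $1$ at $\rho=0$ can have a smaller slope there unless P$=$NP. The constant $c$ is tiny and we have not optimized it. The point of the theorem is that $c$ depends neither on $n$ nor on the range of the weights, so the hardness of the factor $2$ is confined to the limit $\rho\to0$.

The difficult case is that of false negatives, which are the only errors in Li's hard instances. The analysis in~\cite{EGPV} pays separately for connecting the predicted edges and for correcting their parities. We choose a \emph{gate} vertex in each cluster of predicted edges, and reward the parity correction for leaving the cluster through its gate. We then prove that, over all distance scales together, there are few essentially different places to put the gates.

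\paragraph{False positives.}
Here the gains are of first order.

\begin{theorem}\label{thm:linear}
There is a deterministic polynomial-time algorithm that, given $G$, $w$ and $p$, finds a tour $X$ such that every tour $X^*$ satisfies
\[
w(X)\le w(X^*)+\tfrac53\eta^++\tfrac73\eta^-.
\]
\end{theorem}

This is below $w(X^*)+2\eta$ whenever $\eta^+>\eta^-$, that is, whenever the total weight $\sum_ep_ew(e)$ of the heatmap exceeds $w(X^*)$. If few edges are missed, the coefficient of $\eta^+$ can be brought down to $1$.

\begin{theorem}\label{thm:one}
There is a deterministic polynomial-time algorithm that, given $G$, $w$ and $p$, finds a tour $X$ such that every tour $X^*$ satisfies
\[
w(X)\le w(X^*)+\eta^++\tfrac53\sqrt{\eta^-\bigl(w(X^*)+\eta^+\bigr)}.
\]
In particular, $w(X)\le w(X^*)+\eta$ if $\eta^-=0$.
\end{theorem}

\paragraph{Squared error.}
The \emph{bottleneck distance} $\hat w(uv)$ is the minimum, over all $u$--$v$ paths in $G$, of the largest weight on the path. Clearly $\hat w\le w$.

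\begin{theorem}\label{thm:square}
There is a deterministic polynomial-time algorithm that, given $G$, $w$ and $p$, finds a tour $X$ such that every tour $X^*$ satisfies
\[
w(X)\le w(X^*)+2\sum_{e\in E}\hat w(e)\bigl(p_e-\chi^{X^*}(e)\bigr)^2.
\]
\end{theorem}

The error term is never larger than the one in~\eqref{eq:li}, and it can be smaller by a factor of $n-1$. For example, take the points $1,\dots,n$ on a line and predict the $n-1$ unit edges. The missing edge has $w=n-1$ and $\hat w=1$.

The best of the four tours satisfies all four bounds. The price is running time: our algorithms are polynomial, but we do not match the $O(n^3)$ bound of~\cite{EGPV}.

\section{Related work}

\paragraph{Algorithms with predictions.}
The closest papers are~\cite{EGPV} and~\cite{Li}. Section~\ref{sec:neg} starts from the reference solution of~\cite{EGPV}, which is the tour $X^*$ with wrong edges doubled. The proof of Theorem~\ref{thm:square} is Li's game argument combined with a sharper bound on the cost of joining cycles. Running Li's algorithm on a scaled-down heatmap already saves a second-order term on false positives, but saves nothing if all predicted edges are correct. Antoniadis et al.~\cite{AEPV} obtain coefficient $1$ for false positives in subset selection problems. As explained in~\cite{EGPV}, their method does not apply to metric TSP.

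\paragraph{TSP.}
Without predictions, the ratio $3/2$ of Christofides~\cite{Chr} and Serdyukov~\cite{Ser} was first improved, by a very small constant, in~\cite{KKO}. Completing an even subgraph by a doubled tree is an old idea, see~\cite{FHK}. The use of 2-factors that cross all 3-edge cuts comes from work on cubic graphs~\cite{KS,BIT,HNR}. Lemma~\ref{lem:lp} extends that idea to arbitrary predicted graphs with missing edges. Lemma~\ref{lem:z} uses the classical cactus structure of 2-edge cuts~\cite{DKL}.

\paragraph{Sums over scales.}
Lemma~\ref{lem:ports} bounds a sum over all locations and scales by a total length. Estimates of this kind are familiar from Jones's traveling salesman theorem~\cite{Jones} and its metric versions, e.g.~\cite{DS}. We give a direct proof that does not use them.

\section{Notation and preliminaries}

We scale the weights to be integers and put $w(vv)=0$. Sums of edge sets are multiset sums, $\odd(F)$ is the set of vertices of odd degree in $F$, and $F$ is \emph{even} if $\odd(F)=\emptyset$. We write $\delta(S)$ for the set of edges leaving $S$, and $\delta_P(S)=\delta(S)\cap P$.

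A heatmap $\chi^P$ is identified with the set $P\subseteq E$, called a \emph{prediction}. For a prediction we put
\[
H^+=P\setminus X^*,\qquad H^-=X^*\setminus P,\qquad W=w(P\cup X^*).
\]
Then $\eta^\pm=w(H^\pm)$ and $W=w(X^*)+\eta^+=w(P)+\eta^-$.

\begin{observation}\label{obs:sets}
It suffices to prove Theorems~\ref{thm:main}--\ref{thm:one} for predictions.
\end{observation}
\begin{proof}
Run the algorithm on each of the at most $|E|+1$ sets $P_\lambda=\{e:p_e>\lambda\}$, $\lambda\in[0,1)$, and keep the best tour. For uniformly random $\lambda$, the expected errors $\eta^\pm$ of $P_\lambda$ are those of $p$. All three bounds are concave in $(\eta^+,\eta^-)$, so Jensen's inequality applies.
\end{proof}

For a multiset $F$, let $\kappa(F)$ be the minimum weight of a set $T$ such that $(V,F+T)$ is connected. If $J$ is even, let $\tour(J)$ be a short-cutting of $J+T+T$ for such a minimum set $T$. Then
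\begin{equation}\label{eq:tour}
w(\tour(J))\le w(J)+2\kappa(J).
\end{equation}
For $\theta>0$, let $E_{<\theta}$ be the set of edges lighter than $\theta$. Let $k_\theta(F)$ be the number of components of $(V,F+E_{<\theta})$ minus one. The set $T$ found by Kruskal's algorithm has exactly $k_\theta(F)$ edges of weight at least $\theta$, so
\begin{equation}\label{eq:int}
\kappa(F)=\int_0^\infty k_\theta(F)\,d\theta.
\end{equation}
Let $G_\theta$ be the multigraph obtained from $G$ by contracting $E_{<\theta}$ and deleting loops. Its edge set is $E_\theta=\{e:\hat w(e)\ge\theta\}$, and there are at most $n$ different graphs $G_\theta$. For $F\subseteq E$, the set $F_\theta=F\cap E_\theta$ has $k_\theta(F)+1$ components in $G_\theta$, and $\int_0^\infty|F_\theta|\,d\theta=\hat w(F)$. For a tour $X^*$, the set $X^*_\theta$ is even and connects $G_\theta$.

A \emph{2-factor} is an edge set with all degrees equal to $2$, and $\cF$ denotes the convex hull of the 2-factors of $G$. Minimum-cost perfect matchings and 2-factors can be found in polynomial time for costs of any sign~\cite{Edm}. By the ellipsoid method~\cite{GLS}, we can therefore solve in polynomial time any linear program over $\cF$ whose additional constraints have polynomial encoding length and can be separated in polynomial time. We can also write any rational point of $\cF$ as a convex combination of at most $|E|+1$ 2-factors.

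\section{Algorithm for false negatives}\label{sec:neg}

\subsection{Algorithm~\ref{alg:gates} and proof of Theorem~\ref{thm:main}}

Fix a prediction $P$. A \emph{level} is a number $\theta=2^i$ with $i\in\mathbb Z$. A \emph{cluster} of level $\theta$ is the vertex set of a component of $(V,P\cup E_{<\theta})$. Each cluster $K$ comes with its level $\theta_K$, so the same set at two levels counts as two clusters. An edge leaving $K$ is not in $P$ and has weight at least $\theta_K$.

A \emph{port} of $K$ is a vertex $v\in K$ with $w(vu)\le4\theta_K$ for some $u\notin K$. Let $\cK$ be the family of clusters that have a port. Their levels lie between $1/4$ and $\max_ew(e)$, so $\cK$ has polynomial size. For $K\in\cK$, let $Z_K$ be a maximal set of ports of $K$ whose pairwise distances exceed $\theta_K/8$. For other clusters let $Z_K=\emptyset$.

Number the elements of each $Z_K$ starting from $0$. A number $\xi\in[0,1)$ selects element $\lfloor\xi|Z_K|\rfloor$ as the \emph{gate} $g_K$ of each $K\in\cK$. The gates change only at fractions with denominator at most $n$, so at most $n^2$ choices of gates arise.

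Given the gates, a \emph{plan} consists of a subfamily $\cA\subseteq\cK$, an edge $f_K=g_Ku_K$ with $u_K\notin K$ for each $K\in\cA$, and a multiset of edges $D$, such that
\[
J=P+D+\sum_{K\in\cA}f_K
\]
is even. The \emph{value} of the plan is $w(J)-\frac12\sum_{K\in\cA}\theta_K$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Parity correction through gates}\label{alg:gates}
\textbf{Input:} $G$, $w$, $P\subseteq E$\;
compute $\cK$ and the sets $Z_K$\;
\For{each choice of gates given by some $\xi\in[0,1)$}{
  find a plan of minimum value, and compute $\tour(J)$ for its multiset $J$\;
}
\textbf{Output:} the best tour found\;
\end{algorithm}

\begin{theorem}\label{thm:gates}
Algorithm~\ref{alg:gates} runs in polynomial time. For every tour $X^*$, its output has weight at most $w(X^*)+2\eta-3\cdot10^{-8}(\eta^-)^2/W$.
\end{theorem}

We first derive the main theorem from this statement and Theorem~\ref{thm:linear}, which is proved independently in Section~\ref{sec:linear}.

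\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a prediction $P$, output the best of the tours from Theorem~\ref{thm:gates}, Theorem~\ref{thm:linear} and the $3/2$-approximation algorithm. Let $\rho=\eta/w(X^*)$. If $\rho\ge1/2$, then $2\rho/(1+c\rho)\ge1/2$ and the last tour suffices.

Otherwise $W\le\frac32w(X^*)$. Since $2\eta-2c\rho\eta\le2\eta/(1+c\rho)$, it is enough to save $2c\rho\eta$ compared with $w(X^*)+2\eta$. If $\eta^-\le\eta/3$, Theorem~\ref{thm:linear} saves at least $\eta/9$. If $\eta^->\eta/3$, Theorem~\ref{thm:gates} saves at least $3\cdot10^{-8}\cdot\frac19\cdot\frac23\,\rho\eta\ge2c\rho\eta$. Observation~\ref{obs:sets} finishes the proof.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:gates}}

\begin{lemma}\label{lem:match}
For given gates, a plan of minimum value can be found in polynomial time.
\end{lemma}
\begin{proof}
Put a fixed token on each vertex of $\odd(P)$. For each $K\in\cK$, put a fixed token on $g_K$ and create one movable token. The movable token may be placed on $g_K$ at cost $0$, meaning $K\notin\cA$. It may also be placed on any $u\notin K$ at cost $w(g_Ku)-\theta_K/2$, meaning $K\in\cA$ and $f_K=g_Ku$. Fixed tokens cost $0$.

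For a given placement, $J$ is even exactly when $\odd(D)$ is the set of vertices that hold an odd number of tokens. By the triangle inequality, the least weight of such a $D$ is the weight of a shortest perfect matching of the tokens. The value of the plan is $w(P)+w(D)$ plus the placement costs.

Tokens are placed independently of each other. Define the cost of a pair of tokens as the minimum, over their allowed positions, of their two placement costs plus their distance. A minimum-cost perfect matching for these costs gives an optimal plan.
\end{proof}

\begin{lemma}\label{lem:value}
For every plan, $w(\tour(J))$ is at most the value of the plan plus $2\kappa(P)$.
\end{lemma}
\begin{proof}
Suppose that $\cA$ contains $a$ clusters of level $\theta$. Each of them is left by an edge of $J$. Hence $J$ contains at least $a/2$ edges that form a forest after the clusters of level $\theta$ are contracted. For $s\le\theta$ the components of $P\cup E_{<s}$ refine these clusters, so the same edges form a forest on those components. As $J$ contains $P$, we get $k_s(J)\le k_s(P)-a/2$ for all $s\in(\theta/2,\theta]$.

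By~\eqref{eq:int}, it follows that $\kappa(J)\le\kappa(P)-\frac14\sum_{K\in\cA}\theta_K$. Now apply~\eqref{eq:tour}.
\end{proof}

The next lemma says that there are few candidates for the gates. For a single level it follows from a simple packing argument. We need it for all levels together, and prove it in Section~\ref{sec:ports}.

\begin{lemma}\label{lem:ports}
We have $\sum_{K\in\cK}\theta_K|Z_K|\le10^5\bigl(w(P)+\kappa(P)\bigr)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gates}]
The running time follows from Lemma~\ref{lem:match}. Since $P\cup H^-$ is connected, $\kappa(P)\le\eta^-$. For any gates, the \emph{reference plan} with $\cA=\emptyset$ and $D=H^++H^-$ has $J=X^*+H^++H^+$ and value $w(X^*)+2\eta^+$. If $\kappa(P)\le\frac34\eta^-$, Lemma~\ref{lem:value} bounds the output by $w(X^*)+2\eta-\eta^-/2$. This suffices because $\eta^-\le W$. So assume $\kappa(P)>\frac34\eta^-$.

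Let $\cK^*$ consist of the clusters $K$ that are left by an edge of $X^*$ of weight at most $4\theta_K$. For each of them fix such an edge $e_K=v_Ku_K$ with $v_K\in K$. Then $e_K\in H^-$, and $v_K$ is a port of $K$.

Let $h(\theta)$ be the number of edges of $H^-$ heavier than $4\theta$. If level $\theta$ has more than one cluster, each of its clusters is left by at least two edges of $H^-$. Each edge leaves at most two of them, so at most $h(\theta)$ of them are outside $\cK^*$. Thus every level $\theta$ has at least $k_\theta(P)-h(\theta)$ clusters in $\cK^*$. As $k_s(P)$ is nonincreasing in $s$, \eqref{eq:int} gives $\sum_\theta\theta k_\theta(P)\ge\kappa(P)$, where the sum is over all levels. Summing a geometric series for each edge gives $\sum_\theta\theta h(\theta)\le\eta^-/2$. Therefore
\[
\sum_{K\in\cK^*}\theta_K\ge\eta^-/4.
\]

Call $K\in\cK^*$ \emph{hit} if $w(g_Kv_K)\le\theta_K/8$. By the maximality of $Z_K$, a uniformly random $\xi$ hits $K$ with probability at least $1/|Z_K|$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:ports} and $w(P)+\kappa(P)\le W$, some $\xi$ satisfies
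\[
\sum_{K\text{ hit}}\theta_K\ \ge\ \sum_{K\in\cK^*}\frac{\theta_K}{|Z_K|}\ \ge\ \frac{\bigl(\sum_{K\in\cK^*}\theta_K\bigr)^2}{\sum_{K\in\cK^*}\theta_K|Z_K|}\ \ge\ \frac{(\eta^-)^2}{16\cdot10^5\,W}.
\]
Fix this $\xi$. Group the hit clusters by their edge $e_K$, and let $\cA$ contain one cluster of highest level from each group. A group has at most two clusters per level, so $\cA$ keeps at least a quarter of the sum on the left.

Now modify the reference plan. For each $K\in\cA$, remove $e_K$ from $D$, add $v_Kg_K$ to $D$ unless $v_K=g_K$, and set $f_K=g_Ku_K$. This is possible because the edges $e_K$, $K\in\cA$, are distinct, and it preserves all parities. For each $K$, the weight of $J$ grows by at most $2w(v_Kg_K)\le\theta_K/4$, so the value falls by at least $\theta_K/4$. The new plan has value at most
\[
w(X^*)+2\eta^+-\frac{(\eta^-)^2}{256\cdot10^5\,W}.
\]
Lemma~\ref{lem:value} and $\kappa(P)\le\eta^-$ give the theorem.
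\end{proof}

\subsection{Proof of Lemma~\ref{lem:ports}}\label{sec:ports}

We maintain a tree that stays close to each cluster. When clusters merge, many well-separated ports let us shorten the union of their trees without moving it far. The total shortening is bounded by the total length that was ever present.

Embed $V$ in $\ell_\infty^n$ by $v\mapsto(w(vu))_{u\in V}$, which preserves distances. A \emph{network} is a finite tree whose edges are drawn as line segments in this space. Segments may cross or overlap without being joined, and segments of length zero are contracted. The points of a network include the interior points of its edges. We write $|R|$ for the total length of a network $R$ and $d_R$ for the distance along it. Note that $\|y-y'\|\le d_R(y,y')$.

\begin{lemma}\label{lem:short}
Let $\theta>0$, let $R$ be a network, and let $M\subseteq R$ be a nonempty finite set of \emph{marks}. Let $Y\subseteq R$ be a finite set whose points have pairwise $d_R$-distance at least $\theta/16$. Suppose that each $y\in Y$ has a \emph{partner} $y'\in R$ such that $\|y-y'\|\le5\theta$ and the path from $y$ to $y'$ in $R$ contains a mark. Then there is a network $R'$ with $|R'|\le|R|$ such that every point of $R$ is within distance $11\theta$ of $R'$ in $\ell_\infty^n$, and
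\[
\theta|Y|\le3000\bigl(|R|-|R'|+\theta|M|\bigr).
\]
\end{lemma}
\begin{proof}
By scaling, let $\theta=1$. If $|Y|\le1$, take $R'=R$. Otherwise we proceed in three steps.

\emph{Trimming.} Root $R$ at a mark, and regard each point as a descendant of itself. Let $R_1$ consist of the points that have a marked descendant or a descendant at $d_R$-distance at least $1$. This is a subtree containing all marks. For $y\in R$, let $\pi(y)$ be the lowest ancestor of $y$ in $R_1$. Then $d_R(y,\pi(y))\le1$.

Put $\ell=|R|-|R_1|$. Below each unmarked leaf of $R_1$ we removed a path of length at least $1$, so there are at most $\ell$ such leaves. Call the marks, leaves and branch points of $R_1$ \emph{special}. A tree has at most as many branch points as leaves, so the special points cut $R_1$ into at most $2|M|+2\ell$ paths.

\emph{Counting.} Choose a maximal $Y_1\subseteq Y$ such that the points $\pi(y)$, $y\in Y_1$, have $d_R$-distance more than $10$ from all special points and more than $20$ from each other. The \emph{window} of $y\in Y_1$ is the path of length $20$ in $R_1$ with center $\pi(y)$. The windows are disjoint and contain no special point.

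Cut $R_1$ at the special points and the window centers. This gives at most $2|M|+2\ell+|Y_1|$ paths. By maximality, every $\pi(y)$ with $y\in Y$ is within $d_R$-distance $20$ of a cut point. The open $d_R$-balls of radius $1/32$ around the points of $Y$ are disjoint, and each has length at least $1/32$ because $|Y|\ge2$. A path from $y$ to $R_1$ passes through $\pi(y)$. So a point of one of these balls either lies outside $R_1$, or is within distance $21$ of an end of its path. Hence
\begin{equation}\label{eq:count}
|Y|/32\le\ell+42\bigl(2|M|+2\ell+|Y_1|\bigr)\le85\bigl(\ell+|Y_1|+|M|\bigr).
\end{equation}

\emph{Rewiring.} For $y\in Y_1$, the path from $y$ to $y'$ meets $R_1$ exactly in the path from $\pi(y)$ to $\pi(y')$. The latter therefore contains a mark, so $\pi(y')$ is not in the window of $y$. Draw an arc from $y$ to the element of $Y_1$, if any, whose window contains $\pi(y')$. A loopless digraph with out-degrees at most $1$ is 3-colorable. So there is $Y_2\subseteq Y_1$ with $|Y_2|\ge|Y_1|/3$ such that no point $\pi(y')$, $y\in Y_2$, lies in a window of $Y_2$.

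Process the points $y\in Y_2$ in turn, starting from $R_1$. At the turn of $y$, its window is intact and has no branch point, and $\pi(y')$ is still present. Add the segment from $\pi(y)$ to $\pi(y')$, whose length is at most $7$. The resulting cycle contains a whole half of the window. Delete the interior of that half. We again have a tree, and it is shorter by at least $3$.

Let $R'$ be the final network. Then $|R|-|R'|\ge\ell+|Y_1|$, and the claimed inequality follows from~\eqref{eq:count} because $32\cdot85<3000$. All window centers survive. So every point of $R_1$ is within distance $10$ of $R'$, and every point of $R$ is within distance $11$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ports}]
Let $T$ be the set of weight $\kappa(P)$ that Kruskal's algorithm adds to $P$. Split the levels $2^i$ into nine classes according to $i\bmod9$, and fix one class. For each cluster $K$ of this class we construct a network $R_K$ such that every vertex of $K$ is within distance $\theta_K/32$ of $R_K$.

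Start at a level $\theta\le1/4$. Here $E_{<\theta}$ consists of edges of weight zero. We take for $R_K$ a spanning tree of $K$ in $P\cup E_{<\theta}$. These trees have total length at most $w(P)$.

Next, let $L$ be a cluster of level $512\theta$, made up of the clusters $K_1,\dots,K_s$ of level $\theta$. No edge of weight at most $4\theta$ leaves $L$. So if $s=1$, then $K_1$ has no ports, and we set $R_L=R_{K_1}$ and $T_L=\emptyset$.

If $s\ge2$, let $T_L$ be the set of $s-1$ edges of $T$ that connect $K_1,\dots,K_s$. Their weights lie in $[\theta,512\theta)$. For each $v\in K_j$, choose a point $\bar v\in R_{K_j}$ within distance $\theta/32$ of $v$. Join the networks $R_{K_j}$ into one network $R$ by adding the segment from $\bar a$ to $\bar b$ for each $ab\in T_L$, and mark the midpoints of these segments. Then
\[
|R|\le\sum_j|R_{K_j}|+2w(T_L),\qquad\theta|M|\le w(T_L).
\]
Let $Y=\{\bar v:v\in\bigcup_jZ_{K_j}\}$. The vertices of $\bigcup_jZ_{K_j}$ are more than $\theta/8$ apart, so the corresponding points of $Y$ are at least $\theta/16$ apart. Each $v\in Z_{K_j}$ has a vertex $u\in L\setminus K_j$ within distance $4\theta$. The point $\bar u$ is a valid partner for $\bar v$, since the path between them uses a marked segment.

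Let $R_L$ be the network given by Lemma~\ref{lem:short}. Every vertex of $L$ is within distance $\theta/32+11\theta\le512\theta/32$ of it, as required. For every $s\ge1$ we now have
\[
\theta\sum_j|Z_{K_j}|\le3000\Bigl(\sum_j|R_{K_j}|-|R_L|+3w(T_L)\Bigr).
\]
Sum this over all $L$, up to a level at which $V$ is the only cluster. The network lengths telescope and the sets $T_L$ are disjoint. So the class contributes at most $3000(w(P)+3\kappa(P))$ to the sum in the lemma. Adding the nine classes completes the proof.
\end{proof}

\section{Algorithms for false positives}

Both algorithms in this section compute a 2-factor $J$ and output $\tour(J)$. By~\eqref{eq:int}, bounding $\kappa(J)$ reduces to counting components in the unweighted graphs $G_\theta$.

\subsection{Algorithm~\ref{alg:linear} and proof of Theorem~\ref{thm:linear}}\label{sec:linear}

Dropping a predicted edge creates at most one new component. The next lemma lets us charge only $5/6$ for most edges that a tour can drop.

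\begin{lemma}\label{lem:z}
Let $P$ be a set of edges in a loopless multigraph $(V',E')$, and let $(V',P)$ have $k+1$ components. One can compute in polynomial time a function $z\colon P\to\{\frac56,1\}$ such that:
\begin{enumerate}
\item[(a)] for every $D\subseteq P$, the graph $(V',P\setminus D)$ has at most $k+1+z(D)$ components;
\item[(b)] for every even $X\subseteq E'$ that connects $V'$, we have $k+z(P\setminus X)\le\frac56|P\setminus X|+\frac76|X\setminus P|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cycles, cuts and bridges refer to $(V',P)$. Call two non-bridge edges \emph{equivalent} if every cycle contains both or neither. For distinct non-bridge edges, this holds exactly when the two form a cut. After one edge of a class is deleted, the others become bridges. So deleting a class $C$ of $r\ge2$ edges splits its component into $r$ connected \emph{pieces}, which the edges of $C$ join in a cyclic order.

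Fix a root in each component. For a class with $r\ge2$, call the two edges leaving the piece of the root \emph{outer} and the others \emph{inner}. An edge that forms a class by itself is also outer. Let $z=\frac56$ on outer edges, and $z=1$ on inner edges and bridges.

(a) Let $D_0\subseteq D$ contain one edge from each class that meets $D$. A class has at most two outer edges, so $z(D)\ge\frac23|D_0|+|D\setminus D_0|$. The set $D_0$ contains no cut of size $1$ or $2$. Hence each component of $P\setminus D_0$ that is not a component of $P$ is left by at least three edges of $D_0$, and there are at most $\frac23|D_0|$ such components. Deleting each further edge adds at most one component.

(b) Let $h=|X\setminus P|$, and let $P\setminus X$ contain $\beta$ bridges and $\mu$ inner edges. Deleting these bridges from $P$ leaves $k+1+\beta$ components, which $X\setminus P$ connects. So $k+\beta\le h$. We show below that $k+\mu\le2h$. This gives (b), because
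\[
k+z(P\setminus X)-\tfrac56|P\setminus X|=\tfrac46k+\tfrac16(k+\beta)+\tfrac16(k+\mu)\le\tfrac76h.
\]

For a class $C$ with at least two edges, let $U_C$ be the union of its non-root pieces. We claim that for two such classes $C\ne C'$ in one component, either $U_C\cap U_{C'}=\emptyset$, or one of these sets lies in a non-root piece of the other class. Take $e\in C$ and $e'\in C'$. As they do not form a cut, some cycle contains $e'$ but not $e$. It contains $C'$ and avoids $C$, so $C'$ lies inside one piece $S$ of $C$. Likewise, $C$ lies inside one piece $S'$ of $C'$. Every piece of $C$ other than $S$ is connected, has no edge of $C'$, and contains an endpoint of an edge of $C$, so it lies in $S'$. Thus $S\cup S'$ is the whole component. By symmetry assume that the root is in $S$. Then $U_C\subseteq S'$, which proves the claim.

Call the endpoints of the edges of $X\setminus P$ \emph{terminals}, and order them arbitrarily. There are at most $2h$ of them. Every piece is left by at least two edges of $X$ and exactly two edges of $P$. So if an inner edge is not in $X$, both pieces next to it contain terminals. A class $C$ with $j\ge1$ such edges therefore has at least $j+1$ non-root pieces with terminals. Assign to $C$ the first terminal of each non-root piece that has one, except for the first terminal of $U_C$. This assigns at least $j$ terminals.

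No terminal is assigned twice. Indeed, if $U_C$ lies in a non-root piece $S'$ of $C'$, then a terminal of $U_C$ that is first in $S'$ is also first in $U_C$. Moreover, the first terminal of a component is never assigned. If $k=0$, we get $\mu\le2h$. If $k\ge1$, every component has a terminal, and we get $\mu\le2h-k-1$.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Discounted penalties}\label{alg:linear}
\textbf{Input:} $G$, $w$, $P\subseteq E$\;
$z_\theta:=$ the function of Lemma~\ref{lem:z} for $P_\theta$ in $G_\theta$, for each distinct $G_\theta$\;
$\zeta(e):=\int_0^{\hat w(e)}z_\theta(e)\,d\theta$ for each $e\in P$\;
$J:=$ a 2-factor minimizing $w(J)+2\zeta(P\setminus J)$\;
\textbf{Output:} $\tour(J)$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Integrating Lemma~\ref{lem:z}(a) over $\theta$ with $D=(P\setminus J)_\theta$ gives $\kappa(J)\le\kappa(P)+\zeta(P\setminus J)$. Integrating (b) with $X=X^*_\theta$ gives $\kappa(P)+\zeta(H^+)\le\frac56\hat w(H^+)+\frac76\hat w(H^-)$. Since $X^*$ is a 2-factor, \eqref{eq:tour} and the choice of $J$ yield
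\[
w(\tour(J))\le w(X^*)+2\zeta(H^+)+2\kappa(P)\le w(X^*)+\tfrac53\hat w(H^+)+\tfrac73\hat w(H^-).
\]
Now use $\hat w\le w$ and Observation~\ref{obs:sets}.
\end{proof}

\subsection{Algorithm~\ref{alg:lp} and proof of Theorem~\ref{thm:one}}

Let
\[
Q=\{x\in\cF: x(\delta(S))\ge2\text{ for all }\emptyset\ne S\subsetneq V\}.
\]
This polytope contains every tour, and its cut constraints can be separated by a minimum cut computation. Suppose that $x\in Q$ is supported on $P$. By parity, every 2-factor in a decomposition of $x$ then crosses all cuts of $P$ with at most three edges. So each of its components is left by at least four predicted edges, and an unused predicted edge has to pay for only half a component. The next lemma makes this argument robust to edges outside $P$.

\begin{lemma}\label{lem:lp}
Let $x\in Q$, let $J$ be a random 2-factor with $\E[\chi^J]=x$, and let $0<\gamma\le1$. Then for every $\theta>0$,
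\[
2\,\E[k_\theta(J)]\le\sum_{e\in P_\theta}\Bigl(1-x_e+\frac\gamma3\Bigr)+\frac2\gamma\,x(E_\theta\setminus P).
\]
\end{lemma}
\begin{proof}
We work in $G_\theta$ and omit the index $\theta$. For $e\in P$, put $t_e=1-x_e$ and $a_e=\frac12\max\{0,1-t_e/\gamma\}$. For a vertex set $S$, put
\[
d(S)=|\delta_P(S)|,\qquad y(S)=x(\delta(S)\setminus P),\qquad f(S)=2-\frac{d(S)}2-a(\delta_P(S))-\frac{y(S)}\gamma.
\]
For a nonempty proper subset $S$, the cut constraint reads
\begin{equation}\label{eq:cut}
y(S)\ge2-d(S)+t(\delta_P(S)).
\end{equation}
Fix a root vertex, and let $\cL$ be the family of nonempty sets $S$ that avoid the root and have $f(S)>0$.

Sum the definition of $f$ over the $k(J)+1$ components of $J$. An edge between two components is not in $J$ and is counted twice, and the component of the root has $f\le2$. Hence
\begin{equation}\label{eq:sum}
2k(J)\le\sum_{e\in P\setminus J}(1+2a_e)+\frac2\gamma\,x(E\setminus P)+\sum_{S\in\cL:\,J\cap\delta(S)=\emptyset}f(S).
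\end{equation}
The first sum has expectation $\sum_{e\in P}t_e(1+2a_e)\le\sum_{e\in P}(t_e+\gamma/4)$. It remains to bound the expectation of the last sum by $\gamma|P|/12$. We show that each $S\in\cL$ contributes at most $\gamma/16$, and that $|\cL|\le\frac43|P|$.

\emph{The sets in $\cL$.} Note that $a_e\ge\frac12-t_e/(2\gamma)$. If $d(S)\le2$, this and~\eqref{eq:cut} give $f(S)\le(2-d(S))(1-1/\gamma)\le0$. If $d(S)\ge4$, then also $f(S)\le0$. So every $S\in\cL$ has $d(S)=3$, and $f(S)>0$ implies
\begin{equation}\label{eq:def}
y(S)<\tfrac12\qquad\text{and}\qquad t_e>2y(S)\ \text{ for all }e\in\delta_P(S).
\end{equation}
Let $q$ be the probability that $J\cap\delta(S)=\emptyset$. If $J$ contains all three edges of $\delta_P(S)$, then by parity it contains an edge of $\delta(S)\setminus P$. Therefore $x(\delta_P(S))\le2(1-q)+y(S)$. Together with $x(\delta(S))\ge2$, this gives $q\le y(S)$. So $S$ contributes at most $y(S)\bigl(\frac12-y(S)/\gamma\bigr)\le\gamma/16$.

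\emph{The family $\cL$ is laminar.} Suppose that $S,S'\in\cL$ intersect and neither contains the other, with $y(S)\ge y(S')$. They divide the vertices into four nonempty corners. Each corner $Z$ has $y(Z)\le y(S)+y(S')<1$, and hence $d(Z)\ge2$ by~\eqref{eq:cut}. The four values $d(Z)$ sum to at most $12$. They are not all $3$, since the two corners inside $S$ have an odd sum. So some corner $Z$ has $d(Z)=2$.

By~\eqref{eq:cut}, $t(\delta_P(Z))\le y(Z)\le2y(S)$. By~\eqref{eq:def}, $\delta_P(Z)$ is therefore disjoint from $\delta_P(S)$. Let $Z'$ be the other corner on the same side of $S'$. An edge between $Z$ and $Z'$ lies in $\delta(S)$, so $P$ has no such edge. Then $3=d(S')=d(Z)+d(Z')\ge4$, a contradiction.

\emph{The size of $\cL$.} In the inclusion forest of $\cL$, let $\ell_0$ sets have no child and $\ell_1$ sets have exactly one. Then $|\cL|\le2\ell_0+\ell_1$. Let $S'$ be the only child of $S$, and let $Z=S\setminus S'$. Then $\delta_P(Z)=\delta_P(S)\,\Delta\,\delta_P(S')$ has even size, and $d(Z)\ge2$ as above. If $d(Z)=2$, one of the two edges leaves $S$ and the other leaves $S'$. By~\eqref{eq:def}, we would get $t(\delta_P(Z))>y(S)+y(S')\ge y(Z)$, contradicting~\eqref{eq:cut}. So $d(Z)\ge4$.

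These sets $Z$ and the childless sets are pairwise disjoint. Thus $3\ell_0+4\ell_1\le2|P|$, and $|\cL|\le\frac43|P|$.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Decomposition of a fractional tour}\label{alg:lp}
\textbf{Input:} $G$, $w$, $P\subseteq E$\;
\For{$\gamma=1,\frac56,(\frac56)^2,\dots$, down to the first value below $1/w(E)$}{
  $x:=$ a point of $Q$ minimizing $w\cdot x+\sum_{e\in P}w(e)(1-x_e)+\frac2\gamma\sum_{e\notin P}w(e)x_e$\;
  write $x$ as a convex combination of 2-factors $J$, and compute each $\tour(J)$\;
}
\textbf{Output:} the best of these tours and a $3/2$-approximate tour\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Integrate Lemma~\ref{lem:lp} over $\theta$ and use $\hat w\le w$. This bounds $\E[w(J)+2\kappa(J)]$ by the optimum of the linear program plus $\gamma w(P)/3$. The point $\chi^{X^*}$ is feasible and $w(P)\le W$. So for every $\gamma$ tried, the output satisfies
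\[
w(X)\le W+\frac{2\eta^-}\gamma+\frac{\gamma W}3.
\]
We need $w(X)\le W+\frac53\sqrt{\eta^-W}$. If $\eta^-=0$, the last value of $\gamma$ gives $w(X)<W+1$, and both $w(X)$ and $W$ are integers.

If $1\le\eta^-\le W/6$, let $\gamma^*=\sqrt{6\eta^-/W}$, which lies in $[1/w(E),1]$. Some $\gamma$ tried lies in $[\frac56\gamma^*,\gamma^*]$. For it,
\[
\frac{2\eta^-}\gamma+\frac{\gamma W}3\le\Bigl(\frac65+\frac56\Bigr)\sqrt{\tfrac23\,\eta^-W}<\tfrac53\sqrt{\eta^-W}.
\]
Finally, if $\eta^->W/6$, then $\frac53\sqrt{\eta^-W}>W/2$ and the $3/2$-approximate tour suffices. Observation~\ref{obs:sets} extends the bound to heatmaps.
\end{proof}

\section{Squared error: proof of Theorem~\ref{thm:square}}

We follow Li~\cite{Li} and look for one distribution over 2-factors that is good against every tour. The new ingredient is the first inequality of the proof, which has $\hat w$ in place of $w$.

\begin{proof}[Proof of Theorem~\ref{thm:square}]
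Let $J$ be a 2-factor and $X^*$ a tour. Since $X^*_\theta$ connects $G_\theta$, we have $k_\theta(J)\le|(X^*\setminus J)_\theta|$. By~\eqref{eq:tour} and~\eqref{eq:int},
\[
w(\tour(J))\le w(J)+2\hat w(X^*\setminus J).
\]
For $z,x\in\cF$, define
\[
\Lambda(z,x)=w\cdot(x-z)+2\sum_{e\in E}\hat w(e)\bigl(p_e^2-2p_ex_e+z_ex_e\bigr).
\]
If $J$ is random with $\E[\chi^J]=z$ and $x=\chi^{X^*}$, then $x_e^2=x_e$ gives
\[
\E\bigl[w(J)+2\hat w(X^*\setminus J)\bigr]=w(X^*)+2\sum_{e\in E}\hat w(e)(p_e-x_e)^2-\Lambda(z,x).
\]
So it suffices to find $z\in\cF$ with $\Lambda(z,\chi^F)\ge0$ for every 2-factor $F$. We then decompose $z$ into 2-factors $J$ and output the best $\tour(J)$.

These constraints are linear in $z$, and they can be separated by computing a minimum-cost 2-factor. Hence a solution can be found in polynomial time if one exists. To see that it does, let $z$ minimize $w\cdot z+\sum_e\hat w(e)(z_e-2p_e)^2$ over $\cF$. The gradient of this function at $z$ equals the gradient of the affine function $x\mapsto\Lambda(z,x)$. By first-order optimality, every $x\in\cF$ satisfies
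\[
\Lambda(z,x)\ge\Lambda(z,z)=2\sum_{e\in E}\hat w(e)(p_e-z_e)^2\ge0.\qedhere
\]
\end{proof}

\section{Conclusions}

The ratio $1+2\eta/\OPT$ can be improved at every positive error, although its slope at zero is optimal. False positives can be made substantially cheaper, and in the squared-error bound edge weights can be replaced by bottleneck distances. We do not know whether the quadratic gain in Theorem~\ref{thm:main} has the right order, or whether a similar gain is possible for the squared error. It also remains open whether a bound of the form $\OPT+\eta^++O(\eta^-)$ can be achieved in polynomial time.

\end{document}
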